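\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Global Stabilization of a Planar Quadrotor--Object--Ground Vehicle System with Saturations and Ground Impacts, When the Quadrotor Can Lift the Object}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a planar system in which an object is hinged to an Unmanned Ground Vehicle (UGV) at one end and to an Unmanned Aerial Vehicle (UAV) at the other. The proportional-derivative cascade of Nguyen, Catoire and Garone is known to stabilize the pose of the object locally. Here, the three actuators are saturated, the object may strike the ground or lie on it, and the UAV attitude is a real (unwrapped) variable. Suppose that the maximum thrust exceeds the apparent weight of the UAV and the object, and that the UGV force limit exceeds the maximum thrust. We prove that the same cascade makes any pose off the ground globally asymptotically stable in two cases. The first allows all outer gains and any restitution coefficient below one, and requires a fast, well-damped attitude loop with a large torque limit. The second allows any torque limit, and requires a suitable tuning and zero or small restitution. Without the thrust condition, no controller is global. Then, under the same two actuator conditions, a constant attitude reference is shown to give global stability for all positive gains, torque limits and restitution coefficients. Finally, a memoryless reference governor is shown to produce contact-free transfers between strictly attainable hovering states, also for UAVs too weak to lift the object.
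\end{abstract}

\section{Introduction}

Unmanned Aerial Vehicles (UAVs) are increasingly asked to exert forces on their surroundings. Representative problems are the control of tethered UAVs \cite{nicotra,tognon} and the handling of long objects together with a ground robot \cite{staub}. For a UAV and an Unmanned Ground Vehicle (UGV) holding the two ends of a rigid object, a cascade of proportional-derivative (PD) laws was introduced in \cite{acc} for a heavy UGV. Nguyen, Catoire and Garone \cite{ncg} extended it to the full Euler-Lagrange model. Their main result \cite[Theorem 5 and Proposition 6]{ncg} is local asymptotic stability for suitably large attitude gains. Larger maneuvers are entrusted to a Reference Governor (RG) based on online simulation \cite{bemporad}. More recently, \cite{kpca} extended the small gain argument to a class of thrust vectoring systems and proposed a predictive control allocation. Global results with saturated inputs exist for quadrotors in free flight, \emph{e.g.,} \cite{martins}. We know of no published global result for the UAV--object--UGV system in the presence of the ground.

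A global result must cover motions that the small gain argument excludes. The object can fall, every impact makes the attitude reference jump, and a UAV with bounded torque can point the wrong way for a long time. In this paper, we show that the cascade of \cite{ncg}, with its inputs saturated, can be tuned to recover from every initial state whenever the UAV can lift the object. For plastic impacts this condition is necessary and sufficient, whatever the torque limit (Theorem \ref{main}). The main observation is that, without the proportional terms, the object and the UGV obey a cooperative tridiagonal system, however the attitude evolves. We also give an explicit gain condition for local exponential stability, a variant of the cascade that needs no gain condition, and an RG that needs no prediction. As in \cite{ncg}, the model is planar, the apparent weight is known, and the UGV force limit exceeds the thrust limit.

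The exposition starts from the model with ground contact and from the obstruction to global stability. The control laws come next, followed by the stability analysis and by the RG. The longer proofs are collected in the appendices.

\section{Problem Statement}

We adopt the model of \cite{ncg}. The UAV has mass $m_a$ and inertia $\mathcal I_a$, and the UGV has mass $m_s$. The object has mass $m_b$, inertia $\mathcal I_b$ and length $L$, and its center of mass lies at distance $d_G$ from the UGV. The coordinates are the UGV position $x\in\mathbb R$, the inclination $\alpha\in[0,\pi]$ of the object, and the thrust direction $\beta\in\mathbb R$.\footnote{The attitude is counted with its full turns, as is natural for a linear attitude law. The topological obstruction on the circle \cite{bhat} therefore does not arise. The price is that the UAV unwinds the turns it has made.} The thrust $u_1$, the torque $u_2$ and the UGV force $u_3$ must satisfy
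\begin{equation}\label{limits}
0\le u_1\le T_{max},\qquad |u_2|\le\tau_{max},\qquad |u_3|\le F_{max},
\end{equation}
where $T_{max},\tau_{max}>0$ and $F_{max}>T_{max}$. Define
\begin{gather*}
M_t\triangleq m_s+m_b+m_a,\qquad M_a\triangleq\frac{m_bd_G}{L}+m_a,\qquad \mathcal I_0\triangleq\frac{m_bd_G^2+\mathcal I_b}{L}+m_aL,\\
G\triangleq M_aLg,\qquad P\triangleq T_{max}L,\qquad \ell\triangleq M_aL/M_t,\qquad F_0\triangleq F_{max}-T_{max}.
\end{gather*}
Let $q\triangleq[x\;\alpha]^T$, $\theta\triangleq\beta-\alpha$, $u_n\triangleq u_1L$ and $u_{ff}\triangleq u_3+u_1\cos\beta$. The moment applied by the UAV to the object is $f_a\triangleq u_n\sin\theta$, and the dynamics are
\begin{equation}\label{plant}
M(q)\ddot q+C(q,\dot q)\dot q=\begin{bmatrix}u_{ff}\\ f_a-G\cos\alpha+r\end{bmatrix},\qquad \mathcal I_a\ddot\beta=u_2,
\end{equation}
where
\[
M\triangleq\begin{bmatrix}M_t&-M_aL\sin\alpha\\-M_aL\sin\alpha&\mathcal I_0L\end{bmatrix},\qquad
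C\triangleq\begin{bmatrix}0&-M_aL\dot\alpha\cos\alpha\\0&0\end{bmatrix},\qquad \dot M=C+C^T.
\]
We fix $0<m_1\le m_2$ such that $m_1I\le M(q)\le m_2I$ for all $q$.

The only addition to \cite{ncg} is the frictionless ground reaction $r$. It is a locally finite measure in time, nonnegative on $\{\alpha=0\}$, nonpositive on $\{\alpha=\pi\}$, and zero elsewhere. Positions are locally Lipschitz, velocities are right-continuous with locally bounded variation, and \eqref{plant} holds in the sense of measures. The initial velocity does not point into the ground. At each \emph{contact}, \emph{i.e.,} each $t>0$ with $\alpha(t)\in\{0,\pi\}$,
\begin{equation}\label{newton}
\dot\alpha(t)=-e\,\dot\alpha(t^-),
\end{equation}
where $e\in[0,1]$ is the restitution coefficient. Accumulating impacts and persistent contact are both allowed.

It is useful to introduce $X\triangleq x+\ell\cos\alpha$, $J(\alpha)\triangleq\mathcal I_0L-M_t\ell^2\sin^2\alpha\in[m_1,m_2]$ and $w\triangleq\sqrt J\dot\alpha$. Eliminating $\ddot x$ from \eqref{plant} gives
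\begin{equation}\label{red}
M_t\ddot X=u_{ff},\qquad \sqrt J\,\dot w=J\ddot\alpha+\tfrac12J'\dot\alpha^2=Q+r,\qquad Q\triangleq f_a-G\cos\alpha+\ell u_{ff}\sin\alpha.
\end{equation}
The kinetic energy $K\triangleq\frac12\dot q^TM\dot q=\frac12M_t\dot X^2+\frac12w^2$ satisfies (see Appendix \ref{app:basic})
\begin{equation}\label{energy}
\dot K\le u_{ff}\dot x+(f_a-G\cos\alpha)\dot\alpha.
\end{equation}

Given $t_0\le t$, let $s$ be the last instant of $[t_0,t]$ at which $\alpha\in\{0,\pi\}$ or $\dot\alpha=0$, with $s=t_0$ if there is none. We call $(s,t]$ the \emph{stroke} ending at $t$. During a stroke the object is off the ground and turns in one direction. Its initial value $w(s)$ is $w(t_0)$, $0$, or $-e\,w(s^-)$.

Our goal is to make a pose $(x_d,\alpha_d)$ \emph{globally asymptotically stable} (GAS): the corresponding equilibrium must be Lyapunov stable, and every solution must converge to it. Uniqueness of solutions is never assumed. Throughout, ``eventually'' means for all sufficiently large times, and $c$ denotes a positive constant that may change from line to line.

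\section{Attainable Configurations of Equilibrium}

Off the ground, an equilibrium requires $f_a=G\cos\alpha$. We call $\alpha_d\in(0,\pi)$ \emph{strictly attainable} if $G|\cos\alpha_d|<P$. These are the inclinations covered by \cite[Theorem 5]{ncg}. If $T_{max}>M_ag$, or equivalently $P>G$, every $\alpha_d\in(0,\pi)$ is strictly attainable. The following lemma shows that a global result needs this inequality.

\begin{lem}\label{necessary}
Let $T_{max}\le M_ag$ and $\alpha(0)=\dot\alpha(0)=0$. For all inputs satisfying \eqref{limits}, there is a solution with $\alpha\equiv0$. If $e=0$, there is no other.
\end{lem}
\begin{proof}
The motion $\alpha\equiv0$ solves \eqref{red} with $r=G-f_a\ge0$. Now let $e=0$. Since $Q\le G(1-\cos\alpha)+\ell|u_{ff}|\sin\alpha\le c\alpha$ and every stroke starts from rest, \eqref{red} yields $\dot\alpha(t)\le c\int_0^t\alpha$. Gronwall's inequality gives $\alpha\equiv0$.
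\end{proof}

\section{Control Scheme}

The scheme is that of \cite{ncg}, with the actuator limits written into the laws. Let $\sigma_S$ denote the projection onto $[-S,S]$, and let $\tilde x\triangleq x_d-x$ and $\tilde\alpha\triangleq\alpha_d-\alpha$. The proportional actions are
\begin{equation}\label{prop}
p=\begin{bmatrix}p_x\\p_\alpha\end{bmatrix}\triangleq\begin{bmatrix}\sigma_\delta(k_{p,x}\tilde x)\\ \sigma_\delta(k_{p,\alpha}\tilde\alpha)\end{bmatrix},\qquad\delta\in(0,\infty].
\end{equation}
The choice $\delta=\infty$ gives the original laws. A finite $\delta$ is the RG of Section \ref{sec:rg}. All gains are positive, and $k_{p,x},k_{v,x},k_{p,\alpha},k_{v,\alpha}$ are called the \emph{outer gains}.

\subsection{UGV Control Law}

The UGV applies $u_3=u_{ff}-u_1\cos\beta$, where
\begin{equation}\label{ugv}
u_{ff}=\sigma_{F_0}(p_x-k_{v,x}\dot x).
\end{equation}
Consequently, $|u_3|\le F_0+T_{max}=F_{max}$.

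\subsection{UAV Control Law}

\subsubsection{Inner Loop}

With the attitude error $\tilde\beta\triangleq\beta-\beta_d$, the torque is
\begin{equation}\label{inner}
u_2=-\sigma_{\tau_{max}}(k_{p,\beta}\tilde\beta+k_{v,\beta}\dot\beta).
\end{equation}

\subsubsection{Outer Loop}

The requested moment is
\begin{equation}\label{ft}
f_t=p_\alpha-k_{v,\alpha}\dot\alpha+G\cos\alpha,
\end{equation}
and the attitude reference is
\begin{equation}\label{map}
\beta_d=\alpha+h(f_t),\qquad h(f)\triangleq\sigma_{\pi/2}(\gamma\arctan(\epsilon f)),\qquad\gamma\triangleq\frac{\pi}{2\arctan(\epsilon P)},
\end{equation}
where $\epsilon>0$ is arbitrary. The function $h$ has Lipschitz constant $H\triangleq\gamma\epsilon$, and $|\beta_d-\pi/2|\le\pi$. The thrust is given by one of the two laws of \cite{ncg}:
\begin{align}
u_n&=\sigma_P(f_t)/\sin h(f_t),\label{lawI}\\
u_n&=\max\{0,\sigma_P(f_t/\sin\theta)\}.\label{lawII}
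\end{align}
We set $u_n=1/H$ in \eqref{lawI} when $f_t=0$, and $u_n=0$ in \eqref{lawII} when $\sin\theta=0$. The desired equilibrium is the state of rest with $x=x_d$, $\alpha=\alpha_d$ and $\beta=\alpha_d+h(G\cos\alpha_d)$.

\begin{lem}\label{alloc}
Under either thrust law, $0\le u_n\le P$, the moment $f_a$ is a Lipschitz function of $(f_t,\theta)$, and
\begin{equation}\label{mismatch}
|f_a-\sigma_P(f_t)|\le P|\tilde\beta|.
\end{equation}
Under \eqref{lawII}, $f_a$ is the projection of $f_t$ onto the segment joining $0$ and $P\sin\theta$. In particular, $f_a=\rho f_t$ with $\rho\in[0,1]$, and $f_a=f_t$ near every point $(f_t,\theta)=(f,h(f))$ with $0<|f|<P$.
\end{lem}
\begin{proof}
The function $h$ is odd, concave on $[0,P]$, and equal to $\pi/2$ on $[P,\infty)$. Thus $\sin h(f)>2h(f)/\pi\ge f/P$ for $0<f<P$. Hence \eqref{lawI} takes values in $(0,P]$. It is smooth on $[-P,P]$ and constant outside. It gives $f_a-\sigma_P(f_t)=u_n(\sin\theta-\sin h(f_t))$, which proves \eqref{mismatch} because $\theta-h(f_t)=\tilde\beta$.

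Under \eqref{lawII}, $f_a$ is the median of $0$, $f_t$ and $P\sin\theta$, \emph{i.e.,} the stated projection. It is also the projection of $\sigma_P(f_t)$. The moment produced by \eqref{lawI} lies in the same segment, so \eqref{mismatch} still holds. The last claim follows from $\sin h(f)>f/P$ and oddness.
\end{proof}

As a result, \eqref{limits} always holds, the closed-loop forces are locally Lipschitz, and $|Q|\le\bar Q\triangleq P+G+\ell F_0$. Solutions exist for all $t\ge0$ (see Appendix \ref{app:basic}).

\section{Stability Properties}

We first bound the speed of the object and study a saturated PD loop. Afterwards, we prove convergence for motions that avoid the ground and the saturations. Two further lemmas show that every solution ends up in this regime, either because the attitude loop is accurate or because the proportional actions are small.

\begin{lem}\label{speed}
Let $e<1$. Every solution eventually satisfies
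\[
|\dot\alpha|\le\bar v(e)\triangleq\sqrt{\frac{6\pi\bar Q}{(1-e^2)m_1}}.
\]
Moreover, the total variation of $\dot\alpha$ on $(t,t+1]$ is eventually bounded by a constant that depends only on $e$, $\bar Q$ and the mechanical parameters.
\end{lem}
\begin{proof}
Let $B\triangleq\pi\bar Q/(1-e^2)$. By \eqref{red}, $w^2/2$ grows by at most $\pi\bar Q$ during a stroke. If $w^2/2>2B$ at all times, the object hits the two sides alternately. The values $E_n$ of $w^2/2$ just before the impacts then satisfy $E_{n+1}\le e^2E_n+\pi\bar Q$, so $\limsup E_n\le B$, a contradiction. Hence $w(t_0)^2/2\le2B$ for some $t_0$.

Let $S$ be the supremum of $w^2/2$ on a bounded interval starting at $t_0$. Considering the stroke that ends at each of its points, we obtain $S\le\max\{2B,e^2S\}+\pi\bar Q$. Thus $S\le3B$, which is the first claim. The second follows from \eqref{red} and from identity \eqref{reaction} of Appendix \ref{app:basic}.
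\end{proof}

The next lemma applies to both vehicles. Properties (i) and (ii) are essentially known; see \cite{chitour} for a detailed study of this loop. We need (iii) with a constant that does not degrade as $k_p\to0$.

\begin{lem}\label{pd}
Consider $m\ddot y=-\sigma_S(k_py+k_v\dot y+d(t))$, where $m,S,k_p,k_v>0$ and $|d|\le\bar d$.
\begin{enumerate}
\item[(i)] $(y,\dot y)$ eventually stays in a compact set that depends only on $m,S,k_p,k_v,\bar d$.
\item[(ii)] If $d\equiv0$, the origin is GAS and locally exponentially stable.
\item[(iii)] If $k_v^2\ge2mk_p$ and $\bar d\le S/100$, the saturation is eventually inactive.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix \ref{app:pd}.
\end{proof}

To state the gain condition, fix $\bar k\ge\max\{k_{p,x},k_{p,\alpha}\}$ and define
\begin{gather*}
k_1\triangleq\min\{k_{v,x},k_{v,\alpha}\},\qquad k_2\triangleq\max\{k_{v,x},k_{v,\alpha}\},\qquad\kappa\triangleq k_2+M_aL,\qquad b_0\triangleq\frac{Hk_2}{m_1},\\
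\mu\triangleq\frac{k_1}{4(\bar km_2+\kappa^2)},\qquad
\Gamma^2\triangleq\frac{(1+H(\bar k+G)+b_0\kappa)^2}{k_1}+\frac{b_0^2}{\mu}+b_0^2k_1.
\end{gather*}
The attitude gains are required to satisfy
\begin{equation}\label{gain}
k_{v,\beta}^2\ge2\mathcal I_ak_{p,\beta},\qquad\lambda\triangleq\frac{k_{p,\beta}}{k_{v,\beta}}\ge\frac{5P\Gamma}{\sqrt{k_1}}.
\end{equation}
For instance, $k_{v,\beta}=2\mathcal I_a\lambda$ and $k_{p,\beta}=2\mathcal I_a\lambda^2$ are admissible for large $\lambda$. Let $\zeta\triangleq[\tilde\beta\;\;\tilde\beta+\dot\beta/\lambda]^T$. When the torque is not saturated,
\begin{equation}\label{zeta}
\dot\zeta=A\zeta-\begin{bmatrix}1\\1\end{bmatrix}\dot\beta_d,\qquad A\triangleq\begin{bmatrix}-\lambda&\lambda\\-\lambda&\lambda-k_{v,\beta}/\mathcal I_a\end{bmatrix},
\end{equation}
where $\dot\beta_d$ is a measure if impacts occur. By \eqref{gain}, $A+A^T\le-2\lambda I$.

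We call a solution \emph{regular} on an interval if, on that interval, there is no contact, $\|\dot q\|\le1$, $|f_t|\le P$, and the saturations in \eqref{ugv} and \eqref{inner} are inactive.

\begin{lem}\label{regular}
Assume \eqref{gain}, and use either thrust law and any $\delta$. On every regular interval, the function $W\triangleq K+\frac{3P^2}{k_1\lambda}\|\zeta\|^2$ satisfies
\begin{equation}\label{Wdot}
\dot W\le-c_1W+\frac{2}{k_1}\|p\|^2,\qquad c_1\triangleq\min\Big\{\frac{k_1}{2m_2},\frac\lambda3\Big\}.
\end{equation}
If $\alpha_d$ is strictly attainable, the desired equilibrium is locally exponentially stable, and every solution that is eventually regular converges to it.
\end{lem}
\begin{proof}
See Appendix \ref{app:regular}.
\end{proof}

The following lemma is a robust invariance principle for the outer loop with impacts. Related principles for unperturbed systems can be found in \cite{leine}.

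\begin{lem}\label{outer}
Let $\alpha_d\in(0,\pi)$, $\delta=\infty$ and $e\in[0,1]$. Let $N(\alpha,v)$ be continuous and nonincreasing in $v$, with $\tilde\alpha N(\alpha,0)>0$ for all $\alpha\in[0,\pi]\setminus\{\alpha_d\}$. Consider the solutions of \eqref{red} with the law \eqref{ugv} and any measurable $f_a$ such that $|f_a|\le P$. Define $d\triangleq f_a-G\cos\alpha-N(\alpha,\dot\alpha)$ and
\[
E\triangleq K+\int_0^{\tilde x}\sigma_{F_0}(k_{p,x}s)\,ds-\int_{\alpha_d}^{\alpha}N(s,0)\,ds.
\]
Then $\dot E\le\dot\alpha\,d$. Moreover, for all $R,\eta>0$ there is $\varepsilon>0$ such that
\[
\limsup_{t\to\infty}E\le R\quad\text{and}\quad\limsup_{t\to\infty}\int_t^{t+1}|d|\le\varepsilon\qquad\Longrightarrow\qquad\limsup_{t\to\infty}E\le\eta.
\]
\end{lem}
\begin{proof}
See Appendix \ref{app:outer}.
\end{proof}

Note that $E$ is positive definite and proper in $(\tilde x,\tilde\alpha,\dot q)$. With a small torque limit, however, we have no a priori way of making $d$ small. The next lemma covers this case.

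\begin{lem}\label{slow}
Let $T_{max}>M_ag$ and use \eqref{lawII}. Fix $\alpha_d\in(0,\pi)$, any $\tau_{max},k_{v,x},k_{v,\alpha},\bar k>0$, and attitude gains satisfying \eqref{gain}. There are $p^*>0$ and $e^*\in(0,1/2]$ with the following property. For all $x_d$, $\delta$, $k_{p,x},k_{p,\alpha}\in(0,\bar k]$ and $e\in[0,e^*]$, every solution along which eventually $\|p\|\le p^*$ converges to the desired equilibrium.
\end{lem}
\begin{proof}
See Appendix \ref{app:slow}.
\end{proof}

We can now state the main result. It concerns the laws of \cite{ncg} without any RG.

\begin{thm}\label{main}
Consider system \eqref{plant}--\eqref{newton} controlled by \eqref{prop}--\eqref{map} with $\delta=\infty$. Let $F_{max}>T_{max}>M_ag$, $x_d\in\mathbb R$ and $\alpha_d\in(0,\pi)$. The desired equilibrium is GAS and locally exponentially stable in each of the following cases.
\begin{enumerate}
\item[(a)] The outer gains and $e\in[0,1)$ are arbitrary, and either thrust law is used. The attitude gains satisfy \eqref{gain} and $\lambda\ge\lambda_1$, and $\tau_{max}\ge100\pi k_{p,\beta}$. Here $\lambda_1<\infty$ is a constant independent of the attitude gains, of $\tau_{max}$, of $x_d$ and of the initial state.
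\item[(b)] The limit $\tau_{max}>0$ and the gain $k_{v,\alpha}$ are arbitrary, and \eqref{lawII} is used. The gain $k_{v,x}$ is at most $F_0/(200\,\ell\,\bar v(1/2))$, and the attitude gains satisfy \eqref{gain} with $\bar k=1$. Finally, $k_{p,x},k_{p,\alpha},e\le\varepsilon^*$, where $\varepsilon^*>0$ depends on the preceding data but not on $x_d$ or on the initial state.
\end{enumerate}
In particular, for $e=0$, any $\tau_{max}>0$ and any $F_{max}>T_{max}$, the cascade can be tuned to be GAS if and only if $T_{max}>M_ag$.
\end{thm}
\begin{proof}
Local exponential stability is given by Lemma \ref{regular}, so only convergence remains. With $y=X-x_d$, the UGV loop has the form of Lemma \ref{pd}:
\begin{equation}\label{cart}
M_t\ddot y=-\sigma_{F_0}(k_{p,x}y+k_{v,x}\dot y+d_x),\qquad d_x\triangleq\ell(k_{v,x}\dot\alpha\sin\alpha-k_{p,x}\cos\alpha).
\end{equation}
So does the attitude loop, with $y=\beta-\pi/2$ and a disturbance bounded by $\pi k_{p,\beta}$.

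\emph{Case (a).} Apply Lemma \ref{outer} with
\[
N(\alpha,v)=\sigma_P(k_{p,\alpha}\tilde\alpha-k_{v,\alpha}v+G\cos\alpha)-G\cos\alpha.
\]
Its sign condition holds because $G<P$, and $|d|\le P\|\zeta\|$ by \eqref{mismatch}. By Lemma \ref{speed} and by Lemma \ref{pd}(i) applied to \eqref{cart}, eventually $E\le R$. Since $\beta_d$ is a Lipschitz function of $(\alpha,\dot\alpha)$, Lemma \ref{speed} also gives an eventual bound $B$ on the variation of $\beta_d$ over unit intervals. Neither $R$ nor $B$ depends on the attitude gains, on $\tau_{max}$ or on the solution.

By Lemma \ref{pd}(iii), the torque is unsaturated after some time $t_0$. Then \eqref{zeta} yields
\[
\|\zeta(t)\|\le\exp(-\lambda(t-t_0))\|\zeta(t_0)\|+\sqrt2\int_{(t_0,t]}\exp(-\lambda(t-s))\,|d\beta_d|(s).
\]
Integrating over a unit interval, we obtain for $\lambda\ge1$
\[
\limsup_{t\to\infty}\int_t^{t+1}|d|\le\frac{\sqrt2PB}{\lambda}\Big(1+\sum_{j\ge0}\exp(-\lambda j)\Big)\le\frac{4PB}{\lambda}.
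\]
Choose $\eta$ so small that $E\le2\eta$ implies $0<\alpha<\pi$, $\|\dot q\|\le1$, $|f_t|\le P$, and no saturation in \eqref{ugv}. Let $\varepsilon$ be given by Lemma \ref{outer}, and set $\lambda_1\triangleq\max\{1,4PB/\varepsilon\}$. For $\lambda\ge\lambda_1$, every solution is eventually regular, and it converges by Lemma \ref{regular}.

\emph{Case (b).} Let $p^*,e^*$ be given by Lemma \ref{slow} with $\bar k=1$, and write $\bar v=\bar v(1/2)$. Take
\[
\varepsilon^*\le\min\Big\{e^*,\ \frac{F_0}{200\ell},\ \frac{k_{v,x}^2}{4M_t}\Big\}.
\]
By Lemma \ref{speed}, eventually $|d_x|\le F_0/100$. By Lemma \ref{pd}, $\tilde x$ and $\dot X$ are bounded and \eqref{ugv} is eventually unsaturated. Set $\omega\triangleq k_{p,x}/k_{v,x}$, $\xi_1\triangleq M_t\dot X/k_{v,x}$ and $\xi_2\triangleq\xi_1-\tilde x$. Eventually,
\[
\dot\xi_1=-\frac{k_{v,x}}{M_t}\xi_1-\ell\dot\alpha\sin\alpha+\omega\tilde x,\qquad\dot\xi_2=\omega(\xi_1-\xi_2).
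\]
Write $\|\cdot\|_a$ for the upper limit of the absolute value as $t\to\infty$. The second equation gives $\|\tilde x\|_a\le2\|\xi_1\|_a$. The first gives $\|\xi_1\|_a\le M_t\ell\bar v/k_{v,x}+\|\tilde x\|_a/4$. Therefore $\|\tilde x\|_a\le4M_t\ell\bar v/k_{v,x}$, and
\[
\limsup_{t\to\infty}\|p\|\le\varepsilon^*\Big(\pi+\frac{4M_t\ell\bar v}{k_{v,x}}\Big).
\]
Reducing $\varepsilon^*$, we make the right-hand side smaller than $p^*$. Lemma \ref{slow} then applies.

The last assertion follows from case (b) and Lemma \ref{necessary}.
\end{proof}

The restrictions in Theorem \ref{main} come from the dependence of $\beta_d$ on the state. All of them disappear if \eqref{map} is replaced by a constant. Choose $0<s_0<P-G$, and let $\varrho>0$ and $\beta^*\in(0,\pi)$ be defined by
\begin{equation}\label{const}
\varrho\cos\beta^*=s_0\cos\alpha_d,\qquad\varrho\sin\beta^*=G+s_0\sin\alpha_d.
\end{equation}
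The argument below is one of energy shaping \cite{takegaki}. The parameter $s_0$ plays the role of an internal force along the object, whose stabilizing effect is known from cooperative aerial transport \cite{internal}.

\begin{prop}\label{constant}
Let $F_{max}>T_{max}>M_ag$, $x_d\in\mathbb R$ and $\alpha_d\in(0,\pi)$. Consider \eqref{plant}--\eqref{newton} controlled by \eqref{prop}--\eqref{ft} and \eqref{lawII}, with $\delta=\infty$ and $\beta_d\equiv\beta^*$. The state of rest $(x_d,\alpha_d,\beta^*)$ is GAS for all positive values of the six gains, all $\tau_{max}>0$ and all $e\in[0,1]$.
\end{prop}
\begin{proof}
Let $I_\alpha$ be the segment joining $0$ and $P\sin(\beta^*-\alpha)$. Let $N(\alpha,v)+G\cos\alpha$ be the projection of $k_{p,\alpha}\tilde\alpha-k_{v,\alpha}v+G\cos\alpha$ onto $I_\alpha$. Then $N$ is continuous and nonincreasing in $v$. Since $\varrho\le G+s_0<P$, the segment $I_\alpha$ contains
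\[
\varrho\sin(\beta^*-\alpha)=G\cos\alpha+s_0\sin\tilde\alpha.
\]
The projection of a number lies between that number and any point of the segment. Hence $N(\alpha,0)$ lies between $k_{p,\alpha}\tilde\alpha$ and $s_0\sin\tilde\alpha$. Both have the sign of $\tilde\alpha$, because $|\tilde\alpha|<\pi$. Thus Lemma \ref{outer} applies, and $|d|\le P|\beta-\beta^*|$ since $f_a$ is a median.

By Lemma \ref{pd}(ii), $(\beta-\beta^*,\dot\beta)$ tends to zero exponentially. Therefore $\int_0^\infty|d|$ is finite, and it tends to zero with the initial attitude error and rate. From $\dot E\le\sqrt{2E/m_1}\,|d|$ we obtain
\[
\sqrt{E(t)}\le\sqrt{E(0)}+\frac{1}{\sqrt{2m_1}}\int_0^\infty|d|.
\]
This proves Lyapunov stability and boundedness. Lemma \ref{outer} then gives $E\to0$.
\end{proof}

\section{Constraints Enforcement}\label{sec:rg}

A finite $\delta$ in \eqref{prop} amounts to feeding the original laws with the applied references $x_a=x+p_x/k_{p,x}$ and $\alpha_a=\alpha+p_\alpha/k_{p,\alpha}$. This RG is a nested saturation in the sense of \cite{teel}, a device already used for the UGV in \cite{acc}. It is memoryless, and it is inactive near the desired equilibrium. Below, a \emph{hovering state} is a state with zero velocities and $\beta=\alpha+h(G\cos\alpha)$.

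\begin{prop}\label{governor}
Consider \eqref{plant}--\eqref{newton} controlled by \eqref{prop}--\eqref{map} and \eqref{lawII}. Let the outer gains and $\tau_{max}>0$ be arbitrary, and assume \eqref{gain}.
\begin{enumerate}
\item[(a)] If $T_{max}>M_ag$ and $\alpha_d\in(0,\pi)$, there are $\delta^*,e^*>0$ such that the desired equilibrium is GAS for all $x_d$, $\delta\le\delta^*$ and $e\le e^*$.
\item[(b)] Let $T_{max}>0$ be arbitrary, and let $a\in(0,\pi/2)$ satisfy $G\cos a<P$. There is $\delta^*>0$ such that the following holds for all $\delta\le\delta^*$, $x_d\in\mathbb R$ and $\alpha_d\in[a,\pi-a]$. From every hovering state with $\alpha(0)\in[a,\pi-a]$, the solution converges to the desired equilibrium, and the object never touches the ground.
\end{enumerate}
\end{prop}
\begin{proof}
Since $\|p\|\le\sqrt2\delta$, part (a) follows from Lemmas \ref{regular} and \ref{slow}.

For (b), choose $0<a_2<a_1<a$ with $G\cos a_2<P$. There is $\eta>0$ such that, for small $\delta$, the motion is regular as long as $W<\eta$ and $a_2<\alpha<\pi-a_2$. Let $[0,t_1)$ be the maximal interval on which these inequalities hold. Since $W(0)=O(\delta^2)$, \eqref{Wdot} gives $W=O(\delta^2)$ on $[0,t_1)$. Hence $\dot q$ and $\zeta$ are $O(\delta)$, uniformly in time and in the data.

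Define $\xi\triangleq\alpha+(M\dot q)_2/k_{v,\alpha}=\alpha+O(\delta)$. From \eqref{plant} and $\dot M=C+C^T$,
\[
k_{v,\alpha}\dot\xi=p_\alpha+(f_a-f_t)-M_aL\dot x\dot\alpha\cos\alpha.
\]
If $\xi=a_1$ and $\delta$ is small, then $p_\alpha=\delta$, and $f_a=f_t$ by Lemma \ref{alloc}. Thus $k_{v,\alpha}\dot\xi=\delta+O(\delta^2)>0$. Symmetrically, $\dot\xi<0$ if $\xi=\pi-a_1$. So $\xi$ stays in $(a_1,\pi-a_1)$, and $t_1=\infty$ for small $\delta$. Lemma \ref{regular} gives convergence.
\end{proof}

\section{Conclusions}

The local stability theorem of \cite{ncg} has been extended to a global one for the planar model with saturated actuators and ground impacts. The thrust condition $T_{max}>M_ag$ cannot be relaxed. Above this threshold, the original cascade is global under either set of conditions in Theorem \ref{main}, and a constant attitude reference needs neither.

Some limitations remain. The explicit bounds are conservative, and the thresholds $\lambda_1$, $\varepsilon^*$, $\delta^*$ and $e^*$ are proved to exist but are not computed. We have not decided whether the original mapping \eqref{map} can be tuned to be global when a small torque limit is combined with a large restitution coefficient. The results are analytical, and no simulations or experiments are reported.

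\begin{thebibliography}{99}
\bibitem{bemporad} A. Bemporad. Reference governor for constrained nonlinear systems. \emph{IEEE Trans. Automat. Control}, 43(3):415--419, 1998.
\bibitem{bhat} S. P. Bhat and D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. \emph{Systems Control Lett.}, 39(1):63--70, 2000.
\bibitem{chitour} Y. Chitour. On the $L^p$-stabilization of the double integrator subject to input saturation. \emph{ESAIM Control Optim. Calc. Var.}, 6:291--331, 2001.
\bibitem{leine} R. I. Leine and N. van de Wouw. \emph{Stability and Convergence of Mechanical Systems with Unilateral Constraints}. Springer, 2008.
\bibitem{martins} L. Martins, C. Cardeira, and P. Oliveira. Robust global position and heading tracking on SE(3) via saturated hybrid feedback. arXiv:2603.18069, 2026.
\bibitem{acc} T. Nguyen and E. Garone. Control of a UAV and a UGV cooperating to manipulate an object. In \emph{American Control Conference}, pages 1347--1352, 2016. Proofs in arXiv:1602.08987.
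\bibitem{ncg} T. W. Nguyen, L. Catoire, and E. Garone. Control of a quadrotor and a ground vehicle manipulating an object. \emph{Automatica}, 105:384--390, 2019. Statements are numbered as in arXiv:1805.03550.
\bibitem{kpca} T. W. Nguyen, K. Han, and K. Hirata. KPCA for thrust vectoring systems exhibiting singular points. arXiv:2411.01944, 2024.
\bibitem{nicotra} M. M. Nicotra, R. Naldi, and E. Garone. Nonlinear control of a tethered UAV: the taut cable case. \emph{Automatica}, 78:174--184, 2017.
\bibitem{paoli} L. Paoli and M. Schatzman. A numerical scheme for impact problems II: the multidimensional case. \emph{SIAM J. Numer. Anal.}, 40(2):734--768, 2002. See also arXiv:math/9910013.
\bibitem{kelly} V. Santib\'a\~nez and R. Kelly. Strict Lyapunov functions for control of robot manipulators. \emph{Automatica}, 33(4):675--682, 1997.
\bibitem{smillie} J. Smillie. Competitive and cooperative tridiagonal systems of differential equations. \emph{SIAM J. Math. Anal.}, 15(3):530--534, 1984.
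\bibitem{staub} N. Staub, M. Mohammadi, D. Bicego, D. Prattichizzo, and A. Franchi. Towards robotic MAGMaS: multiple aerial-ground manipulator systems. In \emph{IEEE Int. Conf. on Robotics and Automation}, pages 1307--1312, 2017.
\bibitem{takegaki} M. Takegaki and S. Arimoto. A new feedback method for dynamic control of manipulators. \emph{J. Dyn. Syst. Meas. Control}, 103(2):119--125, 1981.
\bibitem{teel} A. R. Teel. Global stabilization and restricted tracking for multiple integrators with bounded controls. \emph{Systems Control Lett.}, 18(3):165--171, 1992.
\bibitem{tognon} M. Tognon and A. Franchi. Dynamics, control, and estimation for aerial robots tethered by cables or bars. \emph{IEEE Trans. Robotics}, 33(4), 2017.
\bibitem{internal} M. Tognon, C. Gabellieri, L. Pallottino, and A. Franchi. Aerial co-manipulation with cables: the role of internal force for equilibria, stability, and passivity. \emph{IEEE Robot. Autom. Lett.}, 3(3), 2018.
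\end{thebibliography}

\appendix
\section{Basic properties of system \eqref{plant}}\label{app:basic}

By the Cauchy-Schwarz inequality, $(M_aL)^2\le(m_b+m_a)(m_bd_G^2+m_aL^2)<M_t\mathcal I_0L$. Hence $M$ is uniformly positive definite. Since $1/J=(M^{-1})_{22}$, we have $m_1\le J\le m_2$.

The reaction contributes $\frac12(\dot\alpha(t)+\dot\alpha(t^-))\,r=\frac{1-e}{2}\dot\alpha(t^-)\,r\le0$ to the derivative of $w^2/2$. Together with \eqref{red}, this proves \eqref{energy}.

We also have $r\sin\alpha=0$ and $r\cos\alpha=|r|$. The first identity shows that $\dot x=\dot X+\ell\dot\alpha\sin\alpha$ is locally Lipschitz. The second gives
\begin{equation}\label{reaction}
\frac{d}{dt}(w\cos\alpha)=\frac{|r|+Q\cos\alpha}{\sqrt J}-w\dot\alpha\sin\alpha.
\end{equation}
So the mass of $|r|$ on an interval is bounded in terms of its length, of $\bar Q$ and of $\sup|\dot\alpha|$.

For existence we use the following result of \cite{paoli}. Consider a mechanical system with a smooth positive definite mass matrix and locally Lipschitz forces, confined to a closed domain with smooth boundary. Suppose that impacts preserve the tangential velocity and multiply the normal one by $-e$, with $e\in[0,1]$, in the kinetic metric. Then a local solution exists from every admissible initial state. In our case $M$ is diagonal at contact, so this impact law is \eqref{newton}. Since the forces in \eqref{energy} and the torque are bounded, the velocities are bounded on bounded intervals. By \eqref{reaction}, they have bounded variation there. Every solution thus has a limit at any finite time, and it can be continued.

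\section{Proof of Lemma \ref{pd}}\label{app:pd}

Set $u\triangleq mk_p\dot y/(k_vS)$, $z\triangleq(k_py+k_v\dot y)/S$ and $\chi\triangleq mk_p/k_v^2$. Use the time $k_vt/m$, and divide $d$ and $\bar d$ by $S$. With $\sigma=\sigma_1$, $s\triangleq\sigma(z+d)$ and $\hat s\triangleq\sigma(z)$, the system becomes
\[
u'=-\chi s,\qquad z'=u-s,\qquad|s-\hat s|\le\bar d.
\]
The function $V_0\triangleq u^2/(2\chi)+\int_0^z\sigma$ satisfies $V_0'=u(\hat s-s)-\hat ss$. If $d\equiv0$, then $V_0'=-\hat s^2$, and LaSalle's principle gives GAS. The system is linear near the origin, which proves (ii).

For $b,\nu>0$ and $Z\ge1+\bar d$, define the proper function $V_1\triangleq V_0-b\,\sigma(u/\nu)\,\sigma_Z(z)$. Along solutions, for almost all times,
\[
V_1'\le\begin{cases}-1+b\chi Z/\nu,&|z|\ge Z,\\[2pt]
\bar d|u|-\hat ss+b\chi|sz|/\nu-b\,u\,\sigma(u/\nu)+b|s\,\sigma(u/\nu)|,&|z|<Z.\end{cases}
\]
For (i), take $b=Z=1+\bar d$ and $\nu=2b\chi Z$. The first bound is $-1/2$. For $|u|\ge\nu$, the second is at most $-|u|+b+3/2$. Thus $V_1'\le-1/2$ outside a compact set, and eventually $V_1$ does not exceed its maximum on that set.

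For (iii), we have $\chi\le1/2$ and $\bar d\le1/100$. Take $b=1/4$, $Z=2$ and $\nu=1$. The first bound is at most $-3/4$. For $|z|<2$, we use $|z|\le2|\hat s|$ and $2|\hat s\,\sigma(u)|\le\hat s^2+u\sigma(u)$ to obtain
\[
V_1'\le-\tfrac58\hat s^2-\tfrac18u\sigma(u)+\bar d\,(|u|+\tfrac32).
\]
Hence $V_1'\le-1/100$ outside the square $|u|,|z|\le1/2$. On this square, $2\chi V_1\le7/16$. On the other hand, $\int_0^z\sigma\ge\hat s^2/2$ and $\frac14|\sigma(u)\sigma_2(z)|\le u^2/8+\hat s^2/2$, so $2\chi V_1\ge7u^2/8$ everywhere. It follows that eventually $u^2\le1/2$. Then $z'=u-s$ gives $|z|\le0.9$ eventually, and therefore $|z+d|<1$.

\section{Proof of Lemma \ref{regular}}\label{app:regular}

Let $K_v\triangleq\operatorname{diag}(k_{v,x},k_{v,\alpha})$. On a regular interval, Lemma \ref{alloc} gives
\begin{equation}\label{reg}
M\ddot q+C\dot q=p-K_v\dot q+\Delta,\qquad\|\Delta\|\le P\|\zeta\|,\qquad\|C\|\le M_aL,\qquad\|\dot p\|\le\bar k\|\dot q\|.
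\end{equation}
Define $\Pi\triangleq k_1\|\dot q\|^2+\mu\|p\|^2+P^2\|\zeta\|^2/k_1$. From \eqref{ft}, \eqref{map} and \eqref{reg},
\[
|\dot\beta_d|\le(1+H(\bar k+G))\|\dot q\|+Hk_2\|\ddot q\|,\qquad m_1\|\ddot q\|\le\kappa\|\dot q\|+\|p\|+P\|\zeta\|.
\]
The Cauchy-Schwarz inequality then gives $\dot\beta_d^2\le\Gamma^2\Pi$. By \eqref{zeta}, $\frac{d}{dt}\|\zeta\|^2\le-\lambda\|\zeta\|^2+2\dot\beta_d^2/\lambda$. Using \eqref{gain}, we obtain
\begin{equation}\label{innerV}
\frac{d}{dt}\Big(\frac{3P^2}{k_1\lambda}\|\zeta\|^2\Big)\le-\frac{3P^2}{k_1}\|\zeta\|^2+\frac14\Pi.
\end{equation}
Moreover,
\[
\dot K=\dot q^T(p-K_v\dot q+\Delta)\le-\frac{k_1}{2}\|\dot q\|^2+\frac{\|p\|^2+P^2\|\zeta\|^2}{k_1}.
\]
Adding \eqref{innerV} and noting that $\mu\le1/(4k_1)$ yields
\[
\dot W\le-\frac{k_1}{4}\|\dot q\|^2-\frac{P^2}{k_1}\|\zeta\|^2+\frac{2}{k_1}\|p\|^2,
\]
which implies \eqref{Wdot}.

For convergence we add a potential and a cross term, following the construction of \cite{kelly} also used in \cite{ncg}. Let
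\[
U\triangleq\int_0^{\tilde x}\sigma_\delta(k_{p,x}s)\,ds+\int_0^{\tilde\alpha}\sigma_\delta(k_{p,\alpha}s)\,ds,\qquad V\triangleq W+U-\mu\,p^TM\dot q.
\]
Since $\|p\|^2\le2\bar kU$, we have $\mu|p^TM\dot q|\le\mu\sqrt{\bar km_2}\,(K+U)\le(K+U)/8$. Thus $V$ is positive definite and proper in $(\tilde x,\tilde\alpha,\dot q,\zeta)$. From $\dot U=-p^T\dot q$, $\dot M=C+C^T$ and \eqref{reg},
\begin{align*}
\dot K+\dot U&\le-\tfrac34k_1\|\dot q\|^2+\|\Delta\|^2/k_1,\\
-\frac{d}{dt}(p^TM\dot q)&=-\dot p^TM\dot q-p^T(C^T\dot q+p-K_v\dot q+\Delta)\\
&\le(\bar km_2+\kappa^2)\|\dot q\|^2-\tfrac12\|p\|^2+\|\Delta\|^2.
\end{align*}
Combining these bounds with \eqref{innerV} gives $\dot V\le-\Pi/4$. Since $\Pi$ is positive definite, every eventually regular solution converges.

If $\alpha_d$ is strictly attainable, the regularity conditions hold in a neighborhood of the equilibrium. There, $V$ and $\Pi$ are both comparable to the squared distance to the equilibrium, because $\beta_d$ is Lipschitz in $(q,\dot q)$. This proves local exponential stability.

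\section{Proof of Lemma \ref{outer}}\label{app:outer}

Let $\Phi\triangleq\dot x\,(\sigma_{F_0}(k_{p,x}\tilde x)-u_{ff})$, which is nonnegative by \eqref{ugv}. From \eqref{energy} and the monotonicity of $N$,
\begin{equation}\label{Edot}
\dot E\le-\Phi+\dot\alpha\,d.
\end{equation}

Suppose that the implication fails for some $R,\eta$. For each $n$, take a counterexample with $\varepsilon=1/n$, and let $\bar E_n\in(\eta,R]$ be the upper limit of its energy. Shift time so that $E_n(0)\ge\bar E_n-1/n$, while $E_n(t)\le\bar E_n+1/n$ and $\int_t^{t+1}|d_n|\le2/n$ for $t\ge-n$. By \eqref{Edot}, for each fixed $T$,
\begin{equation}\label{flat}
\int_{-T}^0\Phi_n\to0,\qquad\liminf_{n\to\infty}\ \inf_{[-T,0]}E_n\ge\eta.
\end{equation}

The functions $\tilde x_n$, $\dot x_n$, $\alpha_n$ and $\dot X_n$ are uniformly bounded and uniformly Lipschitz (see Appendix \ref{app:basic}). Along a subsequence, they converge locally uniformly on $(-\infty,0]$. The limit satisfies $M_t\ddot X=u_{ff}$ and $\Phi\equiv0$.

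Now $\Phi=0$ implies $u_{ff}=\sigma_{F_0}(k_{p,x}\tilde x)$, and it forces $\dot x=0$ whenever $|k_{p,x}\tilde x|<F_0$. So $u_{ff}$ is constant. Since $X-x_d$ is bounded on a half-line, $u_{ff}=0$ and $X$ is constant. Hence $\tilde x\equiv0$, and $\alpha$ equals a constant $\bar\alpha$.

For large $n$, the reaction $r_n$ on $[-3,0]$ is nonnegative if $\bar\alpha=0$, nonpositive if $\bar\alpha=\pi$, and zero otherwise. In all cases $\ddot\alpha_n$ is uniformly bounded on one side. Thus $\alpha_n$ is convex or concave up to a fixed quadratic term, and its uniform convergence implies $\dot\alpha_n\to0$ uniformly on $[-2,-1]$. Integrating \eqref{red} over $(-2,-1]$ gives
\[
N(\bar\alpha,0)+\lim_{n\to\infty}r_n((-2,-1])=0.
\]
Since $N(0,0)>0>N(\pi,0)$, this excludes $\bar\alpha\in\{0,\pi\}$. Therefore $N(\bar\alpha,0)=0$ and $\bar\alpha=\alpha_d$. But then $E_n(-1)\to0$, which contradicts \eqref{flat}.

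\section{Proof of Lemma \ref{slow}}\label{app:slow}

We show that a solution with small $W$ has at most one more contact, and then that $W$ does become small.

\paragraph{Choice of the constants.}
Let $a_0\triangleq\min\{\alpha_d,\pi-\alpha_d,\pi/4\}$ and $\nu\triangleq k_{v,\alpha}/(2m_2)$. If $W=0$ and $p=0$, the system is in a hovering state. Recall that $G<P$. By Lemma \ref{alloc} and compactness in $\alpha$, there are $\eta>0$ and $p_0\in(0,1]$ such that $W\le2\eta$ and $\|p\|\le p_0$ imply:
\begin{itemize}
\item all the regularity conditions, except possibly the absence of contact;
\item $|\dot\alpha|<\nu a_0$ and $\ell|u_{ff}|\le\nu k_{v,\alpha}/2$;
\item $f_a=f_t$ whenever $\min\{\alpha,\pi-\alpha\}\le\pi/4$.
\end{itemize}
At an impact, $K$ does not increase and $\beta_d$ jumps by at most $2Hk_{v,\alpha}|\dot\alpha(t^-)|$. Hence $W(t)\le c_0W(t^-)$ for a constant $c_0\ge1$. Set $\eta'\triangleq\eta/c_0$, and require $p^*\le p_0$ and $2(p^*)^2<c_1k_1\eta'$. Shift time so that $\|p\|\le p^*$ for all $t\ge0$. By \eqref{Wdot}, neither $\{W\le\eta'\}$ nor $\{W\le\eta\}$ can be left without a contact.

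\paragraph{A slow contact is the last one.}
Suppose that a contact occurs at $t_0$ and that $W(t_0)\le\eta$. Let $t_1>t_0$ be the supremum of the times up to which $W<2\eta$, and consider $s\triangleq\dot\alpha+\nu\alpha$ on $[t_0,t_1)$. We have $s(t_0)\ge0$, and $s>0$ whenever $\alpha\ge a_0$. While $\alpha<a_0$, we have $p_\alpha>0$, $f_a=f_t$, $r\ge0$ and $J'\le0$. Then \eqref{red} gives
\[
J\ddot\alpha\ge p_\alpha-k_{v,\alpha}\dot\alpha-\tfrac12\nu k_{v,\alpha}\alpha,\qquad\text{hence}\qquad J\dot s\ge p_\alpha-(k_{v,\alpha}-\nu J)s,
\]
where we used $\nu J\le k_{v,\alpha}/2$. An integrating factor shows that $s>0$ on $(t_0,t_1)$. So $\exp(\nu t)\alpha$ is strictly increasing there, and by symmetry so is $\exp(\nu t)(\pi-\alpha)$. If $t_1$ were finite, there would be no contact in $(t_0,t_1]$. Then $W$ would be continuous at $t_1$ with $W(t_1)\le\eta$, a contradiction. Hence the solution is regular on $(t_0,\infty)$.

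Consequently, a solution that satisfies $W\le\eta'$ at some time is eventually regular. Indeed, either it has no further contact, or $W\le\eta$ at the next one. By Lemma \ref{regular}, such a solution converges. It remains to show that, for small $p^*$ and $e^*$, every solution reaches $\{W\le\eta'\}$.

\paragraph{Reduction to $p=0$.}
Let $Y\triangleq(\alpha,\dot\alpha,\dot X,\beta,\dot\beta)$ and $\bar v=\bar v(1/2)$. For $\|p\|\le1$ and $e\le1/2$, the state $Y$ eventually stays in a fixed compact set $\mathcal Y$. Indeed, Lemma \ref{speed} gives $|\dot\alpha|\le\bar v$, the equation
\[
M_t\ddot X=\sigma_{F_0}(p_x-k_{v,x}\dot X-k_{v,x}\ell\dot\alpha\sin\alpha)
\]
gives $|\dot X|\le\ell\bar v+2/k_{v,x}$, and Lemma \ref{pd}(i) bounds $(\beta,\dot\beta)$.

Suppose that the claim fails. After shifting time, there are solutions $Y_n$ in $\mathcal Y$ with $W>\eta'$ for all $t\ge0$, and with $\sup\|p_n\|\to0$ and $e_n\to0$. Let $W_0(Y)$ be the value of $W$ for $p=0$. Every pointwise limit of the $Y_n$ satisfies $W_0\ge\eta'$. We will contradict this using the following fact.
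\begin{itemize}
\item[($\ast$)] If $p=0$ and $\alpha$ is constant, then $W_0\to0$.
\end{itemize}
Indeed, in that situation $M_t\ddot X=-\sigma_{F_0}(k_{v,x}\dot X)$ and $\beta_d$ is constant, so Lemma \ref{pd}(ii) applies to the attitude.

Finally, by Lemma \ref{alloc}, there is a measurable $\rho(t)\in[0,1]$ such that
\begin{equation}\label{convex}
Q=\rho\,(p_\alpha-k_{v,\alpha}\dot\alpha)-(1-\rho)G\cos\alpha+\ell u_{ff}\sin\alpha.
\end{equation}

\paragraph{Case 1: infinitely many $Y_n$ have a contact.}
Shift that contact to $t=0$. By symmetry and extraction, we may assume $\alpha_n(0)=0$. Every stroke then starts with speed at most $e_n\bar v$. While $\alpha_n\le\pi/2$ and $\dot\alpha_n>0$, \eqref{convex} gives $Q\le\|p_n\|+\ell F_0\alpha_n$. As long as $\alpha_n\le\pi/2$, we therefore have
\[
\dot\alpha_n(t)\le c\Big(e_n+t\sup\|p_n\|+\int_0^t\alpha_n\Big).
\]
By Gronwall's inequality, $\alpha_n\to0$ uniformly on bounded intervals. The stroke ending at $t$ also gives
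\[
w_n(t)^2\le m_2e_n^2\bar v^2+2\bar Q\max_{[0,t]}\alpha_n,
\]
so $\dot\alpha_n\to0$ in the same sense. The remaining components of $Y_n$ are uniformly Lipschitz. Along a subsequence, they converge to a solution of their equations with $p=0$ and $\alpha\equiv0$. This contradicts ($\ast$).

\paragraph{Case 2: infinitely many $Y_n$ have no contact.}
A subsequence converges locally uniformly to a solution of the autonomous differential equation obtained for $p=0$ and $r=0$. This solution stays in $\mathcal Y\cap\{W_0\ge\eta'\}$. Its $\omega$-limit set contains a minimal compact invariant set $\mathcal M$. Fix an orbit in $\mathcal M$. Its $\omega$-limit set is all of $\mathcal M$, so any continuous function of $Y$ that converges along it is constant on $\mathcal M$. By ($\ast$), a contradiction follows once we show that $\alpha$ is eventually monotone along this orbit.

Set $y_1\triangleq\alpha-\pi/2$, $y_2\triangleq\dot\alpha$ and $y_3\triangleq-\dot X$. Then $u_{ff}=\varphi(t)(y_3-\ell y_2\sin\alpha)$ with $0<\varphi\le k_{v,x}$. By \eqref{red} and \eqref{convex},
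\begin{align*}
\dot y_1&=y_2,\\
J\dot y_2&=(1-\rho)G\,\frac{\sin y_1}{y_1}\,y_1-\big(\rho k_{v,\alpha}+\tfrac12J'y_2+\varphi\ell^2\sin^2\alpha\big)y_2+\varphi\ell\sin\alpha\;y_3,\\
M_t\dot y_3&=\varphi\ell\sin\alpha\;y_2-\varphi y_3.
\end{align*}
Along the orbit, this is a linear tridiagonal system with bounded coefficients and nonnegative off-diagonal entries. We follow the signs of its components, an idea due to Smillie \cite{smillie}.

The closed positive and negative orthants are forward invariant. If the orbit meets one of them, $\alpha$ is eventually monotone. Suppose that it meets neither, and consider a zero of $y_1y_3$.
\begin{itemize}
\item If $y_1=0$, then $y_2y_3<0$, and $\frac{d}{dt}(y_1y_3)=y_2y_3<0$.
\item If $y_3=0$, then $y_1y_2<0$. Since $\alpha$ is a $C^1$ function with values in $[0,\pi]$ and $\dot\alpha\ne0$, we have $\sin\alpha>0$. Hence $\frac{d}{dt}(y_1y_3)=\varphi\ell\sin\alpha\,y_1y_2/M_t<0$.
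\end{itemize}
Thus $y_1y_3$ vanishes at most once, and $y_1$ and $y_3$ eventually keep strict signs. By the symmetry $y\mapsto-y$, we may assume $y_3>0$.

If $y_1>0$, then $y_2<0$, since the orbit avoids the positive orthant. So $\alpha$ is eventually monotone.

If $y_1<0$, consider $K_+\triangleq\frac12M_ty_3^2+\frac12\max\{w,0\}^2$. Its derivative is
\[
\dot K_+=\begin{cases}y_2\big((1-\rho)G\sin y_1-\rho k_{v,\alpha}y_2\big)-\varphi(y_3-\ell y_2\sin\alpha)^2\le0,&y_2>0,\\[2pt]
-\varphi y_3(y_3-\ell y_2\sin\alpha)<0,&y_2\le0.\end{cases}
\]
So $K_+$ converges, and it is therefore constant on $\mathcal M$. This rules out $y_2\le0$ at large times. Again $\alpha$ is eventually monotone, which completes the proof.

\end{document}
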